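# Stable Sufficiency of the KKT Conditions and the Dimension of Efficient Sets in Nondifferentiable Multiobjective Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of the solution set of a multiobjective semi-infinite problem with $n$ variables, $p\ge 2$ locally Lipschitz objectives, and an arbitrary family of locally Lipschitz constraints. We add independent linear terms to $r-1$ objectives and one common linear term to the others. Suppose that the Karush-Kuhn-Tucker (KKT) condition, in Clarke form, is sufficient for weak efficiency throughout an open set of such perturbations. Then, for almost every perturbation in that set, the KKT points form a set of Hausdorff dimension at most $\min\{n,\,(n+p-1)/2,\,2p-r-1\}$. This bound is attained for all $n$, $p$, and $r$. For $r=p$ it gives the classical bound $p-1$ with no convexity or differentiability assumption. The bound for $r=1$ holds for the weakly efficient set, for almost every perturbation, without sufficiency and without a constraint qualification. Finally, for almost every perturbation, the points that $(\Phi,\rho)$-invexity can certify form a set of dimension at most $p-1$.

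## 1. Preliminaries and Introduction

We begin with notation and with the tools from nonsmooth analysis and geometric measure theory that the proofs require; see [1, 2].

We write $|x|$ for the Euclidean norm of a vector, $|E|$ for the Lebesgue measure of a set, and $\dim E$ for its Hausdorff dimension. The convex cone generated by $E$, including the origin, is $\operatorname{cone}(E)$. The Clarke subdifferential of a locally Lipschitz function $\varphi$ is $\partial_c\varphi$. It satisfies
$$\partial_c\big(\varphi+\langle a,\cdot\rangle\big)(x)=\partial_c\varphi(x)+a. \tag{1}$$
We put $\mathbb R^0=\{0\}$ and $\mathbf 1=(1,\dots,1)^{\top}\in\mathbb R^p$. When two points are compared, $\Delta$ denotes the difference of their coordinates.

The dimension of a countable union is the supremum of the dimensions. We also use the following facts from [2, Chapters 7 and 8].

**Theorem 1.** *Let $\gamma>0$ and $\kappa\ge0$.*

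(i) *A compact set of dimension greater than $\gamma$ carries a probability measure that gives mass at most $C\varrho^\gamma$ to every ball of radius $\varrho$.*

(ii) *If $E$ carries a probability measure $\mu$ with $\iint|z-z'|^{-\gamma}\,d\mu\,d\mu<\infty$, then $\dim E\ge\gamma$.*

(iii) *If $E\subseteq\mathbb R^n\times\mathbb R^n$ and $\dim E\le n+\kappa$, then $\dim\{x\mid (x,v)\in E\}\le\kappa$ for almost every $v$.*

(iv) *If $E$ is a nonempty Borel set, then $\dim(\mathbb R^k\times E)\ge k+\dim E$.*

For a matrix $A\in\mathbb R^{p\times n}$ with rows $a_1,\dots,a_p$, put $f_i^A(x):=f_i(x)+\langle a_i,x\rangle$. Our subject is the family of problems
$$(\mathrm{MOSIP}_A)\qquad \min\ \big(f_1^A(x),\dots,f_p^A(x)\big)\quad\text{s.t.}\quad g_t(x)\le0,\ \ t\in T,\qquad x\in\mathbb R^n.$$
Throughout, $p\ge2$, the functions $f_i,g_t:\mathbb R^n\to\mathbb R$ are locally Lipschitz, and $T$ is any nonempty set. For $1\le r\le p$ we define
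$$\mathcal P_r:=\{A\mid a_r=a_{r+1}=\dots=a_p\},\qquad D(n,p,r):=\min\Big\{n,\ \frac{n+p-1}{2},\ 2p-r-1\Big\}. \tag{2}$$
Thus $\mathcal P_1$ adds the same linear term to every objective, while $\mathcal P_p$ perturbs all objectives independently. "Almost every" refers to Lebesgue measure on the linear space $\mathcal P_r$.

Barilla, Caristi, and Puglisi [3] showed that the KKT condition is necessary for weak efficiency under the Zangwill constraint qualification and a closedness assumption. They also showed that it is sufficient under a nonsmooth form of the $(\Phi,\rho)$-invexity of [4]. Such conditions are meant to locate the efficient solutions, so it is natural to ask how large a set they describe.

For smooth data, counting the equations and unknowns in the KKT system suggests the answer $p-1$. This count underlies the genericity theory of Smale [5] and de Melo [6] and the continuation method of Hillermeier [7]. Hamada et al. [8] proved that the efficient set of a strongly convex $C^2$ problem becomes a $(p-1)$-simplex, up to diffeomorphism, after almost every linear perturbation, provided that $n$ is large enough relative to $p$.

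Less is known for nondifferentiable data. Gebken, Bieker, and Peitz [9] analyzed the critical set of two objectives, one smooth and one piecewise differentiable. For finite integer feasible sets, Brunsch and Röglin [10] bounded the expected number of efficient points of randomly perturbed linear objectives. For convex data, the generic bound $p-1$ can be derived from Minty's parametrization of monotone sets [11, 12]. None of these arguments applies to general Lipschitz problems.

Our main result, Theorems 12 and 14, is that $D(n,p,r)$ is the largest dimension that the KKT set can have, for almost every perturbation, among problems whose KKT condition is sufficient on an open subset of $\mathcal P_r$. In particular, sufficiency that survives all small linear perturbations forces the bound $p-1$, whatever the reason for that sufficiency.

The paper is organized as follows. In Section 2 we extend the dimension bound for monotone sets to sets that are monotone only inside a cone, and we bound the dimension of the weakly efficient set of an arbitrary problem. In Section 3 we prove the main result and determine its consequence for $(\Phi,\rho)$-invexity.

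## 2. Necessary Conditions

The feasible set and the set of active indices are
$$M:=\{x\mid g_t(x)\le0\ \ \forall t\in T\},\qquad T(\hat x):=\{t\in T\mid g_t(\hat x)=0\}.$$
The set $M$ is closed. A point $\hat x\in M$ is *weakly efficient* if no $x\in M$ satisfies $f_i^A(x)<f_i^A(\hat x)$ for all $i$. It is *efficient* if no $x\in M$ satisfies $f_i^A(x)\le f_i^A(\hat x)$ for all $i$ with at least one strict inequality. We denote the weakly efficient set by $W(A)$. The set $\{(A,x)\mid x\in W(A)\}$ is closed.

**Definition 2.** A point $\hat x\in M$ is a *KKT point* of $(\mathrm{MOSIP}_A)$ if there are $\alpha_i\ge0$ with $\sum_i\alpha_i=1$, and $\beta_t\ge0$ of which only finitely many are nonzero, such that
$$0\in\sum_{i=1}^p\alpha_i\,\partial_cf_i^A(\hat x)+\sum_{t\in T(\hat x)}\beta_t\,\partial_cg_t(\hat x). \tag{3}$$
The set of KKT points is $K(A)$.

Put $G_{\hat x}:=\bigcup_{t\in T(\hat x)}\partial_cg_t(\hat x)$. The *Zangwill constraint qualification* (ZCQ) holds at $\hat x$ if every $z$ with $\langle\xi,z\rangle\le0$ for all $\xi\in G_{\hat x}$ is a limit of feasible directions of $M$ at $\hat x$. The next statement is [3, Theorem 6].

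**Theorem 3** (KKT necessary condition). *If $\hat x\in W(A)$, ZCQ holds at $\hat x$, and $\operatorname{cone}(G_{\hat x})$ is closed, then $\hat x\in K(A)$.*

The following lemma allows us to vary only one common linear term in our estimates.

**Lemma 4.** *Let $\Gamma\subseteq\mathbb R^{p\times n}\times\mathbb R^n$ be a countable union of closed sets, with sections $\Gamma(A)$, and let $\kappa\ge0$. Suppose that, for every $A_0$, we have $\dim\Gamma(A_0+\mathbf 1a^\top)\le\kappa$ for almost every $a\in\mathbb R^n$. Then $\dim\Gamma(A)\le\kappa$ for almost every $A$ in each of the spaces $\mathcal P_1,\dots,\mathcal P_p$.*

*Proof.* We may assume that $\Gamma$ is compact. An open cover of $\Gamma(A)$ also covers all nearby sections, so the $\gamma$-dimensional Hausdorff content of $\Gamma(A)$ is upper semicontinuous in $A$. We have $\dim\Gamma(A)>\kappa$ exactly when this content is positive for some rational $\gamma>\kappa$. Hence the exceptional matrices form a Borel set. Since $\mathcal P_1\subseteq\mathcal P_r$, Fubini's theorem finishes the proof. $\square$

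We now introduce the condition on which our bounds rest. Fix $r$, put $k:=r-1$ and $l:=p-r$, and split the differences of the objectives into two groups:
$$s^A:=\big(f_i^A-f_p^A\big)_{1\le i<r}\in\mathbb R^k,\qquad u^A:=\big(f_i^A-f_p^A\big)_{r\le i<p}\in\mathbb R^l .$$

**Definition 5.** A point $\hat x\in M$ is an *$r$-support point* of $(\mathrm{MOSIP}_A)$ if there are $\lambda\in[0,1]^k$ and $\varepsilon>0$ such that
$$f_p^A(x)-f_p^A(\hat x)+\big\langle\lambda,\,s^A(x)-s^A(\hat x)\big\rangle\ \ge\ -\big|u^A(x)-u^A(\hat x)\big| \tag{4}$$
for every $x\in M$ that satisfies
$$\big|s^A(x)-s^A(\hat x)\big|<\varepsilon\,|x-\hat x|. \tag{5}$$
The set of these points is $S_r(A)$.

For $r=1$ this is a necessary condition for weak efficiency. Indeed, if $\hat x\in W(A)$ and $x\in M$, then $f_i^A(x)\ge f_i^A(\hat x)$ for some $i$, and (4) follows. Thus
$$W(A)\subseteq S_1(A). \tag{6}$$

Two support points satisfy a monotonicity inequality only when (5) holds, so Minty's parametrization [11] cannot be applied to the whole set. We apply it instead inside very elongated boxes, where the pairs that violate (5) carry little mass.

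**Lemma 6** (monotonicity inside a cone). *Let $\varepsilon>0$, and let $Z$ be a compact set of points $(x,v,s,\lambda,u)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^k\times\mathbb R^k\times\mathbb R^l$. Suppose that any two points of $Z$ with $|\Delta s|<\varepsilon|\Delta x|$ satisfy*
$$\langle\Delta x,\Delta v\rangle+\langle\Delta s,\Delta\lambda\rangle\ge-2|\Delta u|. \tag{7}$$
*Then the projection of $Z$ onto the coordinates $(x,v)$ has dimension at most $N:=n+k+2l$.*

*Proof.* Suppose not. By Theorem 1(i), for some $\gamma>N$ the projection carries a probability measure that gives mass at most $C_0\varrho^\gamma$ to balls of radius $\varrho$. Since $Z$ is compact, this measure is the image of a probability measure $\mu$ on $Z$. We derive a contradiction in three steps.

*Step 1.* Fix an integer $q\ge2$ and a number $\eta\in(0,1]$. A *cell of level* $j\ge0$ is a product of half-open grid intervals whose lengths are
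$$q^{-j}\ \text{ for }x,\lambda;\qquad \eta q^{-j}\ \text{ for }v,s;\qquad \eta q^{-2j}\ \text{ for }u.$$
Each cell splits into $q^{2(n+k+l)}$ cells of the next level, called its children. The number of cells of level $0$ that meet $Z$ is at most $C_1\eta^{-(n+k+l)}\le C_1\eta^{-N}$. The constants $C_1,\dots,C_4$ will not depend on $q$, $\eta$, or $j$.

Let $R$ be a cell of level $j$, and let $\zeta\in Z\cap R$. Every point of $R$ whose difference from $\zeta$ satisfies $|\Delta s|\ge\varepsilon|\Delta x|$ has
$$|\Delta x|\le\sqrt k\,\eta q^{-j}/\varepsilon,\qquad|\Delta v|\le\sqrt n\,\eta q^{-j}.$$
These points therefore have total mass at most
$$m_j:=C_2\,(\eta q^{-j})^\gamma .$$
Call a child of $R$ *heavy* if its mass exceeds $m_j$. Then any two heavy children of $R$ contain points of $Z$, one in each, that satisfy (7).

*Step 2.* We claim that $R$ has at most $C_3q^N$ heavy children.

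Divide the children into $q^{2l}$ groups according to their $u$-factor, and consider one group. Introduce the coordinates
$$X:=q^j(x,\,s/\eta),\qquad Y:=q^j(v/\eta,\,\lambda)$$
in $\mathbb R^{n+k}$. In the coordinates $(X,Y)$, the children in the group are the grid cubes of side $1/q$ in a unit cube. Label each by its lower corner $(I,J)/q$, where $I,J\in\mathbb Z^{n+k}$. The sum $I+J$ takes at most $(2q)^{n+k}$ values.

Take two heavy children in the group with the same sum, and choose points in them as in Step 1. Since $|\Delta u|\le\sqrt l\,\eta q^{-2j-2}$, inequality (7) gives $\langle\Delta X,\Delta Y\rangle\ge-2\sqrt l\,q^{-2}$. Also $|\Delta X+\Delta Y|\le2\sqrt{n+k}/q$. Hence
$$|\Delta X|^2+|\Delta Y|^2=|\Delta X+\Delta Y|^2-2\langle\Delta X,\Delta Y\rangle\le\frac{4(n+k+\sqrt l)}{q^2}.$$
The labels of the two children thus differ by a bounded amount. So each value of $I+J$ accounts for a bounded number of heavy children in the group, and the claim follows.

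*Step 3.* Fix $q$ so large that $\vartheta:=C_3q^{N-\gamma}<1$. Retain the cells of level $0$ that meet $Z$, and inductively retain the heavy children of retained cells. At most $C_1\eta^{-N}(C_3q^N)^j$ cells of level $j$ are retained.

A cell of level $j$ has mass at most $C_4q^{-j\gamma}$. The retained cells of level $j$ therefore have total mass at most $C_1C_4\eta^{-N}\vartheta^j$, which tends to $0$. Consequently all the mass lies in children of retained cells that are not heavy. This gives
$$1\le\sum_{j\ge0}C_1\eta^{-N}(C_3q^N)^j\,q^{2(n+k+l)}\,m_j=\frac{C_1C_2\,q^{2(n+k+l)}}{1-\vartheta}\;\eta^{\gamma-N}.$$
The right-hand side tends to $0$ as $\eta\downarrow0$, a contradiction. $\square$

**Theorem 7** (dimension of the support points). *Let $1\le r\le p$. For almost every $A$ in each of the spaces $\mathcal P_1,\dots,\mathcal P_p$,*
$$\dim S_r(A)\le 2p-r-1.$$

*Proof.* For fixed $\varepsilon$, the triples $(A,\hat x,\lambda)$ that satisfy Definition 5 form a closed set, because (4) is a closed condition and (5) is an open one. As $\lambda$ ranges over a compact set, $\{(A,x)\mid x\in S_r(A)\}$ is a countable union of closed sets. By Lemma 4, it suffices to fix $A_0$ and consider $A=A_0-\mathbf 1v^\top$. The maps $s:=s^A$ and $u:=u^A$ do not depend on $v$.

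For $\nu\in\mathbb N$, let $Z_\nu$ consist of the points $(x,v,s(x),-\lambda,u(x))$ such that $|x|,|v|\le\nu$ and $x$ is an $r$-support point for $A_0-\mathbf 1v^\top$ with data $\lambda$ and $\varepsilon=1/\nu$. This set is compact.

Take two of its points with $|s(x')-s(x)|<|x'-x|/\nu$. Write (4) at each of them, tested against the other, and add. The values of $f_p^{A_0}$ cancel, leaving
$$\langle x'-x,\,v'-v\rangle+\langle s(x')-s(x),\,\lambda-\lambda'\rangle\ge-2|u(x')-u(x)|.$$
This is (7). By Lemma 6 and Theorem 1(iii), for almost every $v$ the corresponding points $x$ form a set of dimension at most $k+2l=2p-r-1$. Taking the union over $\nu$ completes the proof. $\square$

The bound $(n+p-1)/2$ requires a different tool, an estimate for the volume of sets of approximate minimizers. Its proof uses the integral maximum principle for the heat equation [13]. A related entropy inequality is known in entropic optimal transport [14].

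**Lemma 8.** *Let $E\subseteq\mathbb R^n$ be nonempty and compact, let $h:E\to\mathbb R$ be continuous, and let $\varepsilon>0$. Put*
$$E(v):=\Big\{x\in E\ \Big|\ h(x)-\langle v,x\rangle\le\min_{y\in E}\big(h(y)-\langle v,y\rangle\big)+\varepsilon\Big\}.$$
*Then*
$$\int_{\mathbb R^n}|E(v)|^2\,dv\le e^2(2\pi\varepsilon)^n\,|E|. \tag{8}$$

*Proof.* Put $\psi_0(x):=|x|^2/2-h(x)$ on $E$. Fix $L>0$. For $0<\tau\le1$ define
$$\psi_\tau(v):=\max\Big\{-L,\ \max_{x\in E}\Big(\psi_0(x)-\frac{|x-v|^2}{2\tau}\Big)\Big\},$$
$$U_\tau(v):=(2\pi\varepsilon\tau)^{-n/2}\int_E\exp\Big(\frac{\psi_0(x)}{\varepsilon}-\frac{|x-v|^2}{2\varepsilon\tau}\Big)\,dx .$$

The function $\psi$ is bounded and Lipschitz on $[\tau_0,1]\times\mathbb R^n$ for each $\tau_0>0$. At every point it is touched from below by a smooth solution of $\partial_\tau\psi=|\nabla\psi|^2/2$, so it satisfies this equation almost everywhere. The function $U$ solves $\partial_\tau U=(\varepsilon/2)\operatorname{div}\nabla U$, and it decays rapidly in $v$ together with its derivatives.

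It follows that $H(\tau):=\int U_\tau^2e^{-2\psi_\tau/\varepsilon}\,dv$ is locally Lipschitz on $(0,1]$. For almost every $\tau$, integration by parts gives
$$H'(\tau)=\int\Big(\varepsilon U\operatorname{div}\nabla U-\frac{U^2|\nabla\psi|^2}{\varepsilon}\Big)e^{-2\psi/\varepsilon}\,dv=-\frac1\varepsilon\int|\varepsilon\nabla U-U\nabla\psi|^2e^{-2\psi/\varepsilon}\,dv\le0 .$$

As $\tau\downarrow0$, $U_\tau$ converges in $L^2$ to the function equal to $e^{\psi_0/\varepsilon}$ on $E$ and to $0$ elsewhere. Moreover, $\psi_\tau\ge\psi_0$ on $E$ and $\psi_\tau\ge-L$ everywhere. Hence $H(1)\le\limsup_{\tau\downarrow0}H(\tau)\le|E|$.

Letting $L\to\infty$ and using monotone convergence, we get
$$\int U_1^2\,e^{-2\bar\psi/\varepsilon}\,dv\le|E|,\qquad\text{where }\ \bar\psi(v):=\max_{x\in E}\big(\langle v,x\rangle-h(x)\big)-\frac{|v|^2}2 .$$
Restricting the integral that defines $U_1(v)$ to $E(v)$ shows that $U_1(v)e^{-\bar\psi(v)/\varepsilon}\ge(2\pi\varepsilon)^{-n/2}e^{-1}|E(v)|$. This proves (8). $\square$

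**Theorem 9** (dimension of the weakly efficient set). *For almost every $A$ in each of the spaces $\mathcal P_1,\dots,\mathcal P_p$,*
$$\dim W(A)\le D(n,p,1)=\min\Big\{n,\ \frac{n+p-1}2,\ 2(p-1)\Big\}.$$
*In particular, if $p\le n$, then $W(A)$ has Lebesgue measure zero for almost every $A$.*

*Proof.* The bound $n$ is trivial, and the bound $2(p-1)$ follows from (6) and Theorem 7. For the remaining bound we use Lemma 4. Fix $A_0$ and $\nu\in\mathbb N$, and put
$$d:=p-1,\qquad h:=f_p^{A_0},\qquad u:=\big(f_i^{A_0}-f_p^{A_0}\big)_{i<p},$$
$$M_\nu:=\{x\in M\mid|x|\le\nu\},\qquad W_\nu(v):=W(A_0-\mathbf 1v^\top)\cap M_\nu .$$
Let $|v|\le\nu$ and $0<\delta\le1$. Let $N_\delta(v)$ be the number of closed grid cubes of side $\delta$ in $\mathbb R^n$ that meet $W_\nu(v)$. This is an upper semicontinuous function of $v$. The constants below do not depend on $\delta$ or $v$.

Partition $\mathbb R^d$ into half-open cubes $J$ of side $\delta$, and put $M_J:=M_\nu\cap u^{-1}(J)$. At most $C\delta^{-d}$ of these sets are nonempty, and we consider only those. Let $E_J$ be the union of the grid cubes of $\mathbb R^n$ that meet $M_J$. Since $u$ is Lipschitz on bounded sets, each grid cube meets a bounded number of the sets $M_J$. Therefore
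$$\sum_J|E_J|\le C. \tag{9}$$

Suppose that a grid cube $Q$ contains a point $x\in W_\nu(v)\cap M_J$. At each $y\in M_J$ some objective is at least as large as at $x$, and each coordinate of $u(y)-u(x)$ has absolute value at most $\delta$. Hence
$$h(x)-\langle v,x\rangle\le h(y)-\langle v,y\rangle+\delta\qquad\forall y\in M_J .$$
Every point of $Q$ is within $\sqrt n\,\delta$ of $x$, and every point of $E_J$ is within $\sqrt n\,\delta$ of $M_J$. By the Lipschitz property of $h$, we have $Q\subseteq E_J(v)$, where $E_J(v)$ is the set in Lemma 8 with $\varepsilon=C\delta$. Thus $\delta^nN_\delta(v)\le\sum_J|E_J(v)|$.

Now (8), (9), and two applications of the Cauchy-Schwarz inequality give
$$\delta^n\int_{|v|\le\nu}N_\delta(v)\,dv\le C\delta^{n/2}\sum_J|E_J|^{1/2}\le C\delta^{(n-d)/2}.$$
Along $\delta=2^{-j}$, Fatou's lemma yields $\liminf\delta^{(n+d)/2}N_\delta(v)<\infty$ for almost every $v$ with $|v|\le\nu$. For these $v$ we have $\dim W_\nu(v)\le(n+d)/2$. Taking the union over $\nu$ completes the proof. $\square$

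## 3. Sufficient Conditions

We do not choose a particular notion of generalized convexity. We assume only the property that such notions are designed to guarantee.

**Definition 10.** Let $\mathcal A$ be an open subset of $\mathcal P_r$. The KKT condition is *stably sufficient on* $\mathcal A$ if $K(A)\subseteq W(A)$ for every $A\in\mathcal A$.

Condition (3) depends on $A$ only through $A^\top\alpha$. A KKT point of one problem is therefore a KKT point of many nearby problems, and stable sufficiency makes it weakly efficient for all of them.

**Lemma 11.** *If the KKT condition is stably sufficient on an open set $\mathcal A\subseteq\mathcal P_r$, then $K(A)\subseteq S_r(A)$ for every $A\in\mathcal A$.*

*Proof.* Let $\hat x\in K(A)$ have objective multipliers $\alpha$, and put $\lambda:=(\alpha_1,\dots,\alpha_{r-1})$. Choose $\varepsilon>0$ so that $\mathcal A$ contains every matrix of $\mathcal P_r$ whose rows are within $2\varepsilon$ of those of $A$.

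Let $x\in M$ satisfy (5). Put
$$z:=x-\hat x\ne0,\qquad w_i:=f_i^A(x)-f_i^A(\hat x),\qquad \omega:=(w_1-w_p,\dots,w_{r-1}-w_p,0,\dots,0)\in\mathbb R^p .$$
By (5), $|\omega|<\varepsilon|z|$. Define $A'$ by its rows,
$$a_i':=a_i-\big(\omega_i-\langle\alpha,\omega\rangle\big)\frac{z}{|z|^2}.$$
Rows $r,\dots,p$ are changed by the same vector, and each row moves by less than $2\varepsilon$. So $A'\in\mathcal A$. Since $\sum_i\alpha_i=1$, we also have $\sum_i\alpha_ia_i'=\sum_i\alpha_ia_i$. By (1), $\hat x\in K(A')$, and hence $\hat x\in W(A')$.

There is therefore an index $i$ such that
$$0\le f_i^{A'}(x)-f_i^{A'}(\hat x)=w_i-\omega_i+\big\langle\lambda,\,s^A(x)-s^A(\hat x)\big\rangle .$$
If $i<r$, then $w_i-\omega_i=w_p$. If $i\ge r$, then $w_i-\omega_i=w_i\le w_p+|u^A(x)-u^A(\hat x)|$. In both cases (4) follows. $\square$

**Theorem 12** (dimension under stable sufficiency). *Suppose that the KKT condition is stably sufficient on an open set $\mathcal A\subseteq\mathcal P_r$. Then*
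$$\dim K(A)\le D(n,p,r)\qquad\text{for almost every }A\in\mathcal A .$$
*In particular, if $r=p$, then $\dim K(A)\le p-1$ for almost every $A\in\mathcal A$. If, in addition, ZCQ holds and $\operatorname{cone}(G_x)$ is closed at every $x\in M$, then the same bounds hold for $W(A)$.*

*Proof.* By Definition 10 and Lemma 11, $K(A)\subseteq W(A)\cap S_r(A)$ for $A\in\mathcal A$. Theorems 7 and 9 give the bound. Under the additional assumptions, Theorem 3 gives $W(A)=K(A)$. $\square$

To prove sharpness, we construct a family of convex functions whose minimizers depend very irregularly on the parameter, for almost every linear term. The dimension is computed by the energy method used for graphs of random series [15].

**Lemma 13.** *Let $l\ge0$, $m\ge1$, and $c_0>0$. There is a $C^1$ function $\varphi:\mathbb R^l\times\mathbb R^m\to\mathbb R$ with the following properties.*

(i) *$\varphi(u,y)$ is convex in $y$, and $|\nabla_u\varphi|\le c_0$.*

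(ii) *For all $u$ and $b$, the function $y\mapsto\varphi(u,y)-\langle b,y\rangle$ has a unique minimizer $Y(u,b)$, and $Y$ is continuous.*

(iii) *For almost every $b\in\mathbb R^m$, the graph of $Y(\cdot,b)$ has dimension at least $\min\{2l,\ l+m/2\}$.*

*Proof.* If $l=0$, take $\varphi=|y|^2/2$. Assume that $l\ge1$.

*Step 1.* Choose a smooth function $\chi$ with compact support in $(-1,2)^{l+m}$ that equals $1$ near $[0,1]^{l+m}$. For $j\ge1$, $I\in\mathbb Z^l$, and $J\in\mathbb Z^m$, let $\xi_{jIJ}$ be independent random vectors, uniformly distributed in the unit ball of $\mathbb R^m$. With $\varepsilon_j:=\varepsilon_0j^{-2}$, put
$$F(u,b):=\sum_{j\ge1}\varepsilon_j4^{-j}\sum_{I,J}\big\langle\xi_{jIJ},\,2^jb-J\big\rangle\,\chi\big(4^ju-I,\ 2^jb-J\big).$$

At each point, at most $3^{l+m}$ terms of the inner sum are nonzero. So the $j$th summand, its first derivatives, and its second derivatives in $b$ are bounded by $C\varepsilon_j$. For a sufficiently small $\varepsilon_0>0$, every realization of $F$ is therefore $C^1$, is $C^2$ in $b$, and satisfies
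$$|\nabla_uF|\le c_0,\qquad\|\nabla_b^2F\|\le\tfrac12 .$$

The function $V(u,b):=|b|^2/2+F(u,b)$ is thus strongly convex in $b$. Define
$$\varphi(u,y):=\max_b\big(\langle b,y\rangle-V(u,b)\big).$$
The maximizer is unique and depends continuously on $(u,y)$. Hence $\varphi$ is $C^1$, and $\nabla_u\varphi$ is the value of $-\nabla_uF$ at the maximizer. This proves (i). Convex conjugacy gives (ii), with
$$Y(u,b)=b+\nabla_bF(u,b).$$

*Step 2.* Fix $b$ and distinct points $u,u'\in[0,1]^l$, and put $\varrho:=\max_i|u_i-u_i'|$. Let $j$ be the least positive integer with $4^j\varrho\ge3$. Then $4^j\varrho<12$. Let $I$ and $J$ be the coordinatewise integer parts of $4^ju$ and $2^jb$.

The cutoff with indices $(j,I,J)$ equals $1$ near $(u,b)$ and vanishes near $(u',b)$. Consequently
$$Y(u,b)-Y(u',b)=\varepsilon_j2^{-j}\xi_{jIJ}+\Xi,$$
where $\Xi$ is independent of $\xi_{jIJ}$. For $0<\kappa<m$, conditioning on $\Xi$ gives
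$$\mathbb E\,|Y(u,b)-Y(u',b)|^{-\kappa}\le C(\varepsilon_j2^{-j})^{-\kappa}\le C\varrho^{-\kappa/2}\big(\log(12/\varrho)\big)^{2\kappa}. \tag{10}$$

Let $0<\gamma<\min\{2l,\ l+m/2\}$. We can then choose $\kappa>0$ with $2(\gamma-l)<\kappa<\min\{m,\gamma\}$. The distance between two points of the graph is at least $\varrho$ and at least $|Y(u,b)-Y(u',b)|$. So (10) implies
$$\mathbb E\,\big|(u,Y(u,b))-(u',Y(u',b))\big|^{-\gamma}\le C\varrho^{-(\gamma-\kappa/2)}\big(\log(12/\varrho)\big)^{2\kappa}.$$
Since $\gamma-\kappa/2<l$, the right-hand side is integrable over $u,u'\in[0,1]^l$.

By Fubini's theorem, some realization has the following property: for almost every $b$, the lift of Lebesgue measure on $[0,1]^l$ to the graph of $Y(\cdot,b)$ has finite $\gamma$-energy for every rational $\gamma$ as above. Theorem 1(ii) gives (iii). $\square$

**Theorem 14** (sharpness). *For all $n\ge1$, $p\ge2$, and $1\le r\le p$, there are $C^1$ objectives, with $M=\mathbb R^n$, and an open neighborhood $\mathcal A$ of $0$ in $\mathcal P_r$ such that:*

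(i) *for every $A\in\mathcal A$, the KKT points, the weakly efficient points, and the efficient points coincide;*

(ii) *for almost every $A\in\mathcal A$, they form a set of dimension exactly $D(n,p,r)$.*

*Proof.* Take $g_t\equiv-1$. By Theorem 3, $W(A)\subseteq K(A)$ for every $A$.

If $n\le p-1$, then $D(n,p,r)=n$. Take linear objectives whose gradients have $0$ in the interior of their convex hull. For small $A$, every point of $\mathbb R^n$ is efficient, and both assertions follow.

Assume now that $m:=n-p+1\ge1$. Write $x=(z,y)$, where $z=(s,u)\in\mathbb R^k\times\mathbb R^l=\mathbb R^{p-1}$ and $y\in\mathbb R^m$. With $z_p:=0$, define
$$\ell_i(z):=z_i-\frac{z_1+\dots+z_p}{p},\qquad i=1,\dots,p.$$
These linear forms sum to zero and vanish simultaneously only at $z=0$. Hence $\max_i\ell_i(z)\ge3c_0|z|$ for some $c_0>0$. Take $\varphi$ from Lemma 13 with this $c_0$, and put
$$f_i(x):=\varphi(u,y)+\ell_i(z).$$

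For $A\in\mathcal P_r$ we have $u^A(x)=u$ and $s_i^A(x)=s_i+\langle a_i-a_p,x\rangle$. For small $A$, replacing $s$ by $s^A(x)$ is an invertible linear change of variables. It preserves dimension, efficiency, and the KKT condition. We again denote the new variables by $(z,y)$.

The objectives are determined by their mean and their differences. So in the new variables
$$f_i^A=\varphi(u,y)-\langle b,y\rangle+\langle c,z\rangle+\ell_i(z), \tag{11}$$
where $\langle c,z\rangle-\langle b,y\rangle$ represents the linear form $\frac1p\sum_i\langle a_i,x\rangle$. Choose $\mathcal A$ so small that $|c|\le c_0$, and put
$$\Sigma_b:=\{(s,u,y)\mid y=Y(u,b)\}.$$

At a KKT point, differentiation of (11) in $y$ gives $\nabla_y\varphi(u,y)=b$. By convexity, $K(A)\subseteq\Sigma_b$. Conversely, let $\hat x=(\hat z,\hat y)\in\Sigma_b$ and $x\ne\hat x$. By (11) and Lemma 13(i),
$$\max_i\big(f_i^A(x)-f_i^A(\hat x)\big)\ge\big[\varphi(\hat u,y)-\langle b,y\rangle\big]-\big[\varphi(\hat u,\hat y)-\langle b,\hat y\rangle\big]+c_0|z-\hat z|.$$
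The right-hand side is positive by Lemma 13(ii), so $\hat x$ is efficient. Together with $W(A)\subseteq K(A)$, this proves (i).

When the differences $a_i-a_p$ are fixed, the map $a_p\mapsto(c,b)$ is an affine bijection. Hence, for almost every $A\in\mathcal A$, the vector $b$ satisfies Lemma 13(iii). Theorem 1(iv) then gives
$$\dim\Sigma_b\ge k+\min\Big\{2l,\ l+\frac m2\Big\}=\min\Big\{2p-r-1,\ \frac{n+p-1}2\Big\}=D(n,p,r).$$
The reverse inequality follows from (i) and Theorem 12. $\square$

We next compare these sets with those that the sufficient conditions of [3, Theorems 10 and 11] can detect. Let $\Phi(x,\hat x,\cdot)$ be convex on $\mathbb R^{n+1}$, with $\Phi(x,\hat x,(0,\tau))\ge0$ for $\tau\ge0$. A locally Lipschitz function $h$ is $(\Phi,\rho)$*-invex* at $\hat x$ if
$$\Phi\big(x,\hat x,(\xi,\rho(x,\hat x))\big)\le h(x)-h(\hat x)\qquad\forall x\in M,\ \ \xi\in\partial_ch(\hat x).$$
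Call $\hat x$ *certifiable* if it satisfies (3) and there are $\Phi$, $\rho_i$, and $\rho_t$ such that each $f_i^A$ is $(\Phi,\rho_i)$-invex at $\hat x$, each active $g_t$ is $(\Phi,\rho_t)$-invex at $\hat x$, and
$$\sum_i\alpha_i\rho_i(x,\hat x)+\sum_t\beta_t\rho_t(x,\hat x)\ge0\qquad\forall x\in M .$$
The functions $\Phi$, $\rho_i$, and $\rho_t$ may depend on both $A$ and $\hat x$.

**Corollary 15.** *For almost every $A$ in each of the spaces $\mathcal P_1,\dots,\mathcal P_p$, the certifiable points form a set of dimension at most $p-1$. In the problems of Theorem 14 with $r<p\le n$, this set therefore has strictly smaller dimension than the efficient set for almost every $A\in\mathcal A$, although every KKT point is efficient.*

*Proof.* Let $\hat x$ be certifiable and let $x\in M$. Choose subgradients that realize (3). Average the invexity inequalities with weights proportional to $\alpha_i$ and $\beta_t$, and use the two properties of $\Phi$. This gives
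$$0\le\sum_i\alpha_i\big(f_i^A(x)-f_i^A(\hat x)\big)+\sum_t\beta_tg_t(x)\le\sum_i\alpha_i\big(f_i^A(x)-f_i^A(\hat x)\big). \tag{12}$$
Thus $\hat x\in S_p(A)$, with $\lambda=(\alpha_1,\dots,\alpha_{p-1})$, and Theorem 7 applies. Finally, $D(n,p,r)>p-1$ when $r<p\le n$. $\square$

Even for $r=p$, stable sufficiency does not imply that KKT points minimize a weighted sum as in (12).

**Example 16.** Let $n=p=r=2$, and let $M=\mathbb R\times[-1,1]$ be given by the constraints $\pm y-1\le0$. The function
$$\varphi_0(s,y):=(Ly^2-s^2)(s^2+y^2)^{-1/4},\qquad\varphi_0(0,0):=0,$$
is $C^1$ and homogeneous of degree $3/2$. On the unit circle, the second $y$-derivative of $y^2(s^2+y^2)^{-1/4}$ equals $\frac34+\frac54s^4$. So, for large $L$, the function $\varphi_0$ is convex along all lines whose direction is close to the $y$-axis. The same holds for $\varphi:=\chi\varphi_0+L'y^2$, where $\chi$ is smooth, compactly supported, and equal to $1$ near the origin, and $L'$ is large.

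Put $f_1:=\varphi+L''s$ and $f_2:=\varphi-L''s$, where $L''>\sup|\partial_s\varphi|$. For small $A$, a KKT point minimizes $f_1^A+f_2^A$ on the level segment of the linear function $f_1^A-f_2^A$ through it, by convexity along that segment. A translation in $s$ changes $f_1^A-f_2^A$ by more, in absolute value, than it changes $f_1^A+f_2^A$. Hence every KKT point is weakly efficient, and Theorem 12 applies.

For $A=0$ the origin is a KKT point, and $\varphi(s,0)=-|s|^{3/2}$ near it. No weighted sum of the objectives has a local minimum there, even after a multiple of $|x|^2$ is added.

**Remark 17.** Theorem 14 shows that Theorem 12 is sharp for all $n$, $p$, and $r$, and that Theorem 9 is sharp on $\mathcal P_1$. For $r\ge2$ and without stable sufficiency, the optimal bound on $\dim W(A)$ for almost every $A\in\mathcal P_r$ lies between $D(n,p,r)$ and $D(n,p,1)$. We have not determined it when these two numbers differ.
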